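\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bx}{\mathbf x}
\newcommand{\bd}{\mathbf d}
\newcommand{\E}{\mathbb E}
\newcommand{\Hn}{\mathcal H_n(\bp,T,\epsilon)}

\begin{document}

\title{A Direct Analysis of Hoeffding Allocations\\
for Heterogeneous Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a coded file of unit size, spread under a budget $T$ over
$n$ nodes that survive independently with probabilities
$p_1,\dots,p_n$ of average $\bar p$. Ntranos, Caire and Dimakis showed
that, for $T>1/\bar p$, the allocation minimizing Hoeffding's bound
loses the file with probability at most $e^{-2n(\bar p-1/T)^2}$. We
give a short proof from first principles, with the same constant. The
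Cauchy--Schwarz inequality identifies the allocation and the exact
value of their program. One differentiation with respect to the
survival probabilities then bounds the probability of failure. The
proof uses no concentration inequality, moment generating function or
convex programming.
\end{abstract}

\section{Introduction}

A storage system built from devices of unequal reliability has to
decide how much data to entrust to each device. In the standard model
there are $n$ nodes and one file of unit size. Node $i$ is accessible
with probability $p_i\in[0,1]$, independently of the others, and
$Y_i\in\{0,1\}$ records whether it is. We write $\bar p$ and
$p_{\max}$ for the average and the maximum of the $p_i$.

Given a budget $T>0$, an \emph{allocation} is a vector
$\bx\in\mathbb R_+^n$ with $\sum_i x_i\le T$, where $x_i$ is the amount
of coded data placed on node $i$. A data collector retrieves the amount
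\[
Z=\sum_{i=1}^n x_iY_i .
\]
With a Maximum Distance Separable code, one unit of data is enough to
decode, so the probability of failed recovery is
\[
P_e(\bx)=\mathbb P[Z<1].
\]

Our purpose is to give a direct proof of the main theorem of Ntranos,
Caire and Dimakis \cite{ncd}, which provides allocations whose
probability of failure is exponentially small in $n$ when $\bar p$
exceeds $1/T$ by a fixed amount.

\section{Optimization Problem}

The best allocation is the solution of
\[
Q1:\qquad \underset{\bx\in\mathbb R_+^n}{\text{minimize}}\ \ P_e(\bx)
\qquad\text{subject to}\ \ \sum_{i=1}^n x_i\le T .
\]
Jain et al.\ \cite{jain} posed this problem for routing in delay
tolerant networks. For equal probabilities $p_i=p$, Leong, Dimakis and
Ho \cite{leong} showed that evaluating $P_e$ is $\#P$-hard, and that
\emph{maximal spreading}, $x_i=T/n$, is asymptotically optimal when
$pT>1$. Daskalakis et al.\ \cite{ddd} gave an additive approximation
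scheme for probabilities bounded away from zero.

The approach of \cite{ncd} is to replace $P_e$ by the upper bound that
Hoeffding's inequality \cite{hoeffding} gives for it. Throughout,
$\|\cdot\|$ is the Euclidean norm.

\begin{definition}[\cite{ncd}]
For $0<\epsilon\le1$, the region $\Hn$ consists of the allocations
$\bx$ with $\bp^\top\bx>1$ and
\[
\|\bx\|\sqrt{\tfrac12\ln(1/\epsilon)}\ \le\ \bp^\top\bx-1 .
\]
\end{definition}

The resulting program is
\[
H1:\qquad \underset{\bx,\,\epsilon}{\text{minimize}}\ \ \epsilon
\qquad\text{subject to}\ \ \bx\in\Hn .
\]
Let $(\bx^*,\epsilon^*)$ be its solution. Theorem~2 of \cite{ncd},
together with the guarantee that ties $H1$ to $Q1$, says that for
$T>1/\bar p$,
\begin{equation}\label{eq:goal}
P_e(\bx^*)\ \le\ \epsilon^*\ \le\ e^{-2n(\bar p-1/T)^2}.
\end{equation}
There the last expression is abbreviated to $\mathcal O(\exp(-n))$.
Section~\ref{sec:examples} shows why the abbreviation has to be read in
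this way.

In \cite{ncd}, the solution $\bx^*$ is located by bisection over convex
feasibility problems, and the second inequality in \eqref{eq:goal} comes
from substituting the maximal spreading allocation. That substitution
is already a single step, and we do not shorten it. All the
probabilistic work lies in the first inequality, for which \cite{ncd}
quotes Hoeffding's theorem. Its usual proof applies Markov's inequality
to $e^{-tZ}$, factors the expectation, bounds the logarithm of each
factor by a second order Taylor estimate, and optimizes over $t$.
Mulzer \cite{mulzer} surveys five proofs for sums of identical coins.
Four of them reach a relative entropy exponent, which needs a further
estimate to become quadratic, and the fifth loses in the constant.

What we simplify is the complete proof of \eqref{eq:goal}. One chain of
inequalities replaces the convex programming, and a first order
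differential inequality for the probability of failure replaces
Hoeffding's theorem and its proof. The whole argument is in
Section~\ref{sec:main}.

\section{The Asymptotic Optimality of $H1$}\label{sec:main}

If $Tp_{\max}\le1$, no allocation has $\bp^\top\bx>1$ and $H1$ is
infeasible. Otherwise the vector $\bd$ with entries
\[
d_i=\max\{p_i-1/T,\ 0\}
\]
is nonzero, and it determines the solution.

\subsection{A Closed-Form Solution}

Problem $H1$ maximizes a ratio of excess mean to Euclidean norm. This
has the form of Roy's safety-first portfolio problem \cite{roy}, and
the next lemma is its classical solution for uncorrelated assets of
equal variance. Portfolio selection was applied to a Gaussian version
of $Q1$ in \cite{jain}.

\begin{lemma}\label{lem:closed}
If $Tp_{\max}>1$, the unique solution of $H1$ is
\[
\bx^*=\frac{T\bd}{\sum_i d_i},\qquad \epsilon^*=e^{-2\|\bd\|^2}.
\]
\end{lemma}

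\begin{proof}
The budget constraint, nonnegativity and the Cauchy--Schwarz inequality
give, for every allocation,
\begin{equation}\label{eq:chain}
\bp^\top\bx-1\le\sum_i\Big(p_i-\frac1T\Big)x_i
\le\bd^\top\bx\le\|\bd\|\,\|\bx\| .
\end{equation}
Equality holds throughout exactly when $\bx$ uses the whole budget and
is a multiple of $\bd$, that is, when $\bx=\bx^*$. Hence the largest
feasible value of $\sqrt{\frac12\ln(1/\epsilon)}$ is $\|\bd\|$, and
only $\bx^*$ attains it.
\end{proof}

\subsection{Varying the Reliability of One Node}

Fix an allocation and let $I$ be the indicator of the event $Z<1$. Let
$\E_\bq$ denote expectation when the access probabilities are
$\bq\in[0,1]^n$ in place of $\bp$. The probability of failure
$f(\bq)=\E_\bq[I]$ is a polynomial in $\bq$.

The following lemma is the Margulis--Russo derivative formula
\cite{margulis,russo} in its covariance form
\cite[Ch.~2]{grimmett}, combined with $4q(1-q)\le1$.

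\begin{lemma}\label{lem:node}
For every allocation, every $\bq\in[0,1]^n$ and every $i$,
\[
\partial_i f(\bq)\ \le\ 4\,\E_\bq\big[(Y_i-q_i)\,I\big].
\]
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the probabilities of failure with $Y_i$ set to $0$
and to $1$, respectively. They do not depend on $q_i$, and $b\le a$
since $x_i\ge0$. From $f=(1-q_i)a+q_ib$ we get
\begin{align*}
\partial_i f=b-a&\le4q_i(1-q_i)(b-a)\\
&=4\,\E_\bq\big[(Y_i-q_i)\,I\big].\qedhere
\end{align*}
\end{proof}

\subsection{The Probability of Failed Recovery}

We start every node used by $\bx^*$ at the access probability $1/T$,
where the expected amount of retrieved data is exactly one. We then
raise these probabilities to their true values and follow the decrease
of $f$.

\begin{theorem}\label{thm:main}
If $Tp_{\max}>1$, the solution of $H1$ satisfies
\[
P_e(\bx^*)\le\epsilon^*=e^{-2\|\bd\|^2}.
\]
If moreover $T>1/\bar p$, then $\epsilon^*\le e^{-2n(\bar p-1/T)^2}$.
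\end{theorem}

\begin{proof}
By Lemma~\ref{lem:closed}, the allocation $\bx^*$ fails exactly when
\begin{equation}\label{eq:fail}
\sum_i d_i\,(Y_i-1/T)<0 .
\end{equation}
For $0\le s\le1$ put $\bq=\bp-(1-s)\bd\in[0,1]^n$ and $h(s)=f(\bq)$.
Then $q_i=1/T+sd_i$ whenever $d_i>0$. The chain rule,
Lemma~\ref{lem:node} and \eqref{eq:fail} give
\begin{align*}
h'(s)&\le4\,\E_\bq\Big[I\sum_i d_i\,(Y_i-1/T-sd_i)\Big]\\
&\le-4s\|\bd\|^2\,h(s).
\end{align*}
So $e^{2s^2\|\bd\|^2}h(s)$ is nonincreasing, and
\begin{equation}\label{eq:final}
P_e(\bx^*)=h(1)\le h(0)\,e^{-2\|\bd\|^2}\le\epsilon^* .
\end{equation}
Finally, taking $x_i=T/n$ in \eqref{eq:chain} gives
$\|\bd\|\ge\sqrt n\,(\bar p-1/T)$, which implies the last claim.
\end{proof}

This proves \eqref{eq:goal}. In particular, if $\bar p-1/T$ stays above
a positive constant as $n$ grows, then $\epsilon^*$ and $P_e(\bx^*)$
vanish exponentially fast. This is asymptotic optimality in the sense
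of \cite{ncd}. It does not mean that $\bx^*$ solves $Q1$ exactly.

Notice that \eqref{eq:final} improves on Hoeffding's bound by the factor
$h(0)$, the probability that $\bx^*$ fails when its nodes have access
probability $1/T$. For $T=2$, the sum in \eqref{eq:fail} is then
symmetric about zero, so $P_e(\bx^*)\le\epsilon^*/2$.

Differential inequalities in the reliability of the components go back
to Moore and Shannon \cite{moore} and are standard in percolation
\cite{grimmett}. Among proofs of tail bounds, the closest one we know
is the encoding, or likelihood ratio, argument in
\cite[Sec.~3.4]{mulzer}, which changes the bias of the coins in a single
step. Changing it continuously produces the quadratic exponent without
passing through relative entropy.

\section{Other Allocations in the Hoeffding Region}

Theorem~\ref{thm:main} does not depend on this section. We include it
to show that Lemma~\ref{lem:node} also gives Hoeffding's bound for all
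the other allocations to which \cite{ncd} applies it.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:all}
Every allocation with $m=\bp^\top\bx-1>0$ satisfies
$P_e(\bx)\le e^{-2m^2/\|\bx\|^2}$.
\end{lemma}

\begin{proof}
For $s\ge0$ put $q_i=\max\{p_i-sx_i,0\}$ and $h(s)=f(\bq)$. The
function $h$ is continuous and piecewise polynomial. If $q_i=0$, then
$Y_i-q_i=0$ almost surely. So, away from finitely many values of $s$,
Lemma~\ref{lem:node} gives
\begin{align*}
h'(s)=-\!\!\sum_{i:\,q_i>0}\!\!x_i\,\partial_if(\bq)
&\ge4\,\E_\bq\big[(\bq^\top\bx-Z)\,I\big]\\
&\ge4\,(m-s\|\bx\|^2)\,h(s).
\end{align*}
The last step uses $q_i\ge p_i-sx_i$ and $ZI\le I$. Hence
$e^{2s^2\|\bx\|^2-4ms}h(s)$ is nondecreasing. Its value at $s=0$ is
$P_e(\bx)$, and its value at $s=m/\|\bx\|^2$ is at most
$e^{-2m^2/\|\bx\|^2}$.
\end{proof}

Thus $P_e(\bx)\le\epsilon$ on all of $\Hn$. Corollary~1 and Lemma~8 of
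\cite{ncd} follow, under their hypotheses, by dividing the budget
equally or in proportion to $\ln\frac{p_i}{1-p_i}$.

\section{Numerical Examples}\label{sec:examples}

We evaluate the formula of Lemma~\ref{lem:closed} on three systems,
each with $T=2$ and $n>2$.

1) \emph{Equal nodes.} If all $p_i=3/4$, then $\epsilon^*=e^{-n/8}$ and
the second inequality in \eqref{eq:goal} is an equality. Its constant
therefore cannot be improved, and $\mathcal O(\exp(-n))$ in \cite{ncd}
stands for exponential decay at a rate depending on $\bar p-1/T$.

2) \emph{A vanishing gap.} If all $p_i=1/2+1/n$, then $T>1/\bar p$ for
every $n$, yet $\epsilon^*=e^{-2/n}\to1$. The asymptotic conclusion
therefore needs more than a positive gap for each $n$.

3) \emph{Two types of nodes.} If half of the nodes have $p_i=0.9$ and
half have $p_i=0.1$, then $T=1/\bar p$ and \eqref{eq:goal} does not
apply. Here $\bx^*$ divides the budget equally among the better nodes,
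$\epsilon^*=e^{-0.16n}$, and \eqref{eq:final} gives
$P_e(\bx^*)\le\frac12e^{-0.16n}$.

\end{document}
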